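# The Exponent $d+3$ Is Sharp for Q-learning with Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Nearest Neighbor Q-Learning (NNQL) algorithm of Shah and Xie, which estimates the optimal Q-function of a Lipschitz MDP on $[0,1]^d$ from one sample path. They state a sample complexity of $\widetilde O(\varepsilon^{-(d+3)})$ and a lower bound of order $\varepsilon^{-(d+2)}$, which other algorithms have since attained. We prove that NNQL needs $\widetilde\Omega(\varepsilon^{-(d+3)})$ samples under the purely random policy, whatever its bandwidth, kernel, step sizes or iterate averaging. The cause is a bias of order $h^{d/(d+1)}$, up to logarithms, at bandwidth $h$. The original analysis misses this bias, and our example refutes its main theorem as stated. We prove a corrected theorem, with a smaller bandwidth, that matches our lower bound. We also determine the exponent when the transition densities and their Lipschitz envelope are bounded in $L^s$. It equals the minimax value $d+2$ exactly when $s\ge d^2/(d^2-1)$.

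## 1 Introduction

When a Markov Decision Process (MDP) has a continuous state space, a sample path almost never returns to the same state, so a learning algorithm has to pool nearby observations. The NNQL algorithm of Shah and Xie [1] does this online. It covers the state space with balls of radius $h$ and waits until every ball has been visited with every action. It then averages the Bellman targets seen in each ball and takes one Q-learning step.

For uniformly ergodic MDPs, [1] states that $\widetilde O(\varepsilon^{-(d+3)})$ samples give accuracy $\varepsilon$. The minimax exponent is $d+2$, and Zhao and Lai [2] attain it with different algorithms. One would expect NNQL to attain it too. With $h\asymp\varepsilon$, an iteration lasts about $\varepsilon^{-d}$ steps, and tabular Q-learning with the same step sizes needs only about $\varepsilon^{-2}$ iterations [3]. This paper shows that the expectation is wrong.

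**Summary of results.** We determine the sample complexity of NNQL in $\varepsilon$, up to logarithmic factors.

- **Lower bound:** The exponent $d+3$ cannot be improved. This holds for all linear combinations of the averages formed by NNQL, even with arbitrary bounded continuation values.
- **Counterexample:** With the bandwidth prescribed in [1], NNQL misses the promised accuracy by a polynomial factor. This happens on one fixed MDP satisfying all the hypotheses, for a sequence $\varepsilon\to0$.
- **Matching upper bound:** With $h\approx\varepsilon^{1+1/d}$, the exponent $d+3$ is attained. The underlying error bound assumes a finite covering time, but no mixing condition.
- **Threshold:** The exponent falls from $d+3$ to $d+2$ along an explicit curve as the transition densities become more integrable.

Our analysis starts from the fact that the number of terms in each average depends on the terms themselves. For the lower bound, we make this dependence as strong as Lipschitz continuity allows. For the upper bound, we measure it by inserting one excursion into the sample path. Table 1 compares the results, and Appendix A discusses earlier work.

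*Table 1: Exponents of $1/\varepsilon$ for uniformly ergodic Lipschitz MDPs.*

| Work | Algorithm | Bound |
|---|---|---|
| [1] | Any | Lower, $d+2$ |
| [2] | Other nearest neighbor methods | Upper, $d+2$ |
| [1] | NNQL, $h\asymp\varepsilon$ | Upper, $d+3$ (refuted here) |
| This paper | NNQL and variants, any $h$ | Lower, $d+3$ |
| This paper | NNQL, $h\approx\varepsilon^{1+1/d}$ | Upper, $d+3$ |

## 2 Setup

**Notation.** Let $\mathcal X=[0,1]^d$, with Euclidean distance and Lebesgue measure $\lambda$. Write $B(x,\rho)$ for the closed ball in $\mathcal X$, and put $\ell=\log(1/h)$. The positive constants $c,C,h_0$ may change between lines. They depend only on $d,\gamma,|\mathcal A|$ and the parameters $M,m,\varphi,s,\bar V$ introduced below.

**Markov Decision Process.** The action set $\mathcal A$ is finite, the discount factor is $\gamma\in(0,1)$, and $\beta=1/(1-\gamma)$. At time $t$ the state is $Y_t$, the action is $a_t$, and the reward is $R_t$. Given the past, the law of $(R_t,Y_{t+1})$ depends only on $(Y_t,a_t)$. The mean reward is $r(x,a)$ and the transition density is $p(y|x,a)$. The optimal value functions are $Q^*$ and $V^*=\max_aQ^*(\cdot,a)$.

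**Assumption 1 (Regularity).** Rewards lie in $[0,1]$. For some $M\ge1$, each $r(\cdot,a)$ is $M$-Lipschitz, and
$$|p(y|x,a)-p(y|x',a)|\le W(y)\,|x-x'|,\qquad \|W\|_1\le M .$$

This is Assumption 1 of [1] on the cube. It implies that $0\le Q^*\le\beta$ and that $Q^*(\cdot,a)$ is $M(1+\gamma\beta)$-Lipschitz [1, Lemma 1].

**Definition 1.** For $s\in[1,\infty]$, the class $\mathcal M_s$ consists of the MDPs that satisfy Assumption 1 and the following two conditions:

1. $\Pr(Y_{t+m}\in\cdot\mid Y_t=x)\ge\varphi\lambda(\cdot)$ for all $x$, all $t$ and all policies.
2. $\|W\|_s\le M$, and $\|p(\cdot|x,a)\|_s\le M$ for all $x,a$.

Condition 2 is automatic for $s=1$. Thus $\mathcal M_1$ is the setting of Corollary 1 in [1].

## 3 Learning by Covering-Time Averages

### 3.1 Nets and Kernels

A *net* of bandwidth $h\in(0,1]$ is a set $\{c_1,\dots,c_n\}\subset\mathcal X$ such that every state is at distance less than $h$ from some $c_i$ and lies in at most $5^d$ of the balls $B_i=B(c_i,h)$. Comparing volumes gives $n\asymp h^{-d}$.

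The minimum-cardinality nets of [1] satisfy the overlap condition. Indeed, the centers in $B(x,h)$ can always be replaced by a maximal $h$-separated subset of $B(x,2h)$, which has at most $5^d$ points.

A *kernel* is a function $K\ge0$ with $\sum_iK(x,c_i)=1$ and with $K(x,c_i)=0$ when $|x-c_i|\ge h$. It extends a table $q$ to the function $\Gamma q(x,a)=\sum_iK(x,c_i)q(c_i,a)$.

### 3.2 NNQL and Its Variants

Time is divided into iterations $j=0,1,\dots$. An iteration ends at the first step by which every pair $(B_i,a)$ has been visited during it. Let $\mathcal T_j(i,a)$ be the set of times in iteration $j$ with $Y_t\in B_i$ and $a_t=a$. For a function $V$ on $\mathcal X$, define
$$\widehat G^jV(c_i,a)=\frac1{|\mathcal T_j(i,a)|}\sum_{t\in\mathcal T_j(i,a)}\big(R_t+\gamma V(Y_{t+1})\big).\tag{1}$$
NNQL starts from $q^0=0$ and sets
$$V^j=\max_a\Gamma q^j(\cdot,a),\qquad q^{j+1}=(1-\alpha_j)q^j+\alpha_j\widehat G^jV^j,\qquad\alpha_j=\frac{\beta}{\beta+j}.$$
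After $T$ steps it returns $Q^T_h=\Gamma q^k$, where $k$ is the number of completed iterations.

Our lower bound applies to a larger family.

**Definition 2.** Fix $\bar V\ge\beta$. A *covering-time scheme* returns, after $k$ iterations,
$$\widehat Q^k=\sum_{j<k}w_{k,j}\,\Gamma\widehat G^jV^j .$$
The $w_{k,j}$ are arbitrary deterministic real numbers. Each $V^j$ is an arbitrary function with $\|V^j\|_\infty\le\bar V$, chosen from the data available when iteration $j$ begins.

This includes NNQL with any deterministic step sizes in $[0,1]$, with iterate averaging, or with delayed targets.

### 3.3 Exploration

The *purely random policy* draws actions independently and uniformly. Our upper bound allows more general policies.

**Assumption 2 (Covering time).** Each iteration uses a stationary Markov policy, which may be chosen from earlier data. Under each such policy, an iteration started at any state has expected length at most $L$, where $L\ge3$.

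The first condition holds, for example, for $\epsilon$-greedy exploration with respect to $q^j$. On $\mathcal M_s$, the purely random policy visits any given pair with probability at least $ch^d$ in every $m+1$ steps. It therefore satisfies Assumption 2 with $L\le Ch^{-d}\ell$ for $h\le h_0$.

## 4 Main Results

Define
$$\kappa_s=d-\frac{d^2}{s(d+1)},\qquad\text{so that}\qquad \kappa_1=\frac d{d+1}.$$
In Theorem 1 and Corollary 1 we take $m\ge2$, and we take $M$ and $1/\varphi$ sufficiently large in terms of $d$ and $|\mathcal A|$. Our main result is proved in Appendix B.

**Theorem 1.** *Let $1\le s<\infty$. Take any family of nets whose bandwidths differ pairwise by a factor of at least two. There is one MDP in $\mathcal M_s$ with the following property. Run the purely random policy from the origin, with any net in the family of bandwidth $h\le h_0$, any kernel and any covering-time scheme. Then, with probability at least $1-h$,*
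$$\|\widehat Q^k-Q^*\|_\infty\ \ge\ c\max\Big\{\frac{h^{\kappa_s}}{\ell^4},\ \frac1{\sqrt{k\ell}}\Big\}\qquad\text{for all }1\le k\le h^{-(d+4)}.$$

The next theorem, proved in Appendix C, gives the corresponding upper bound.

**Theorem 2.** *Let $h\le h_0$ and $\delta\in(0,1)$.*

*(a) Under Assumptions 1 and 2, NNQL satisfies, with probability at least $1-\delta$,*
$$\|Q^T_h-Q^*\|_\infty\le C\,h^{d/(d+1)}\log^2L+C\sqrt{\frac{L\log(LT/\delta)}{T}} .$$

*(b) On $\mathcal M_s$ with $1\le s\le\infty$, under the purely random policy, $h^{d/(d+1)}$ may be replaced by $h^{\min\{1,\kappa_s\}}$.*

**Source of the bias:** Take $s=1$. Suppose that a set of diameter about $h$ attracts the chain with probability $\theta$ from its own ball. Lipschitz continuity lets this attraction fade over a distance $\theta$, so the set receives a fraction $\theta^{d+1}$ of all visits. If $\theta^{d+1}=h^d$, its ball is still visited only about $\ell$ times per iteration. Each self-transition then raises the denominator of (1) by a fraction $1/\ell$. These transitions are underweighted, and the bias is about $\theta/\ell=h^{d/(d+1)}/\ell$.

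**The original guarantee:** Theorem 1 and Corollary 1 of [1] promise error $\varepsilon$ within $\widetilde O(\varepsilon^{-(d+3)})$ steps, with $h$ a fixed multiple of $\varepsilon$. Apply our Theorem 1 with $s=1$ to minimal nets of bandwidths $1/2,1/4,\dots$. With probability tending to one, the error is at least $c\,\varepsilon^{d/(d+1)}/\log^4(1/\varepsilon)\gg\varepsilon$ throughout that period. Both statements are therefore false as written.

The faulty step is in Appendix E.3 of [1]. There $V^k(Y_{t+1})$ is replaced by its conditional mean inside an expectation that also contains the random denominator of (1).

**Space complexity:** Within the range of Theorem 1, accuracy $\varepsilon$ on $\mathcal M_1$ requires $\widetilde\Omega(\varepsilon^{-(d+1)})$ balls, although $O(\varepsilon^{-d})$ suffice to represent $Q^*$.

### 4.1 Sample Complexity and Special Cases

Let $T_s(\varepsilon)$ be the least $T$ for which some net, kernel and covering-time scheme has error at most $\varepsilon$ with probability at least $1/2$ after $T$ purely random steps. The guarantee must hold for every MDP in $\mathcal M_s$ and every initial state. Appendix D proves the following.

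**Corollary 1.** *For $1\le s<\infty$, as $\varepsilon\to0$,*
$$T_s(\varepsilon)=\widetilde\Theta(\varepsilon^{-e_s}),\qquad e_s=2+\max\Big\{d,\ \frac{s(d+1)}{s(d+1)-d}\Big\},$$
*and NNQL with a suitable bandwidth attains this rate. In particular, $e_1=d+3$.*

Thus NNQL has the minimax exponent exactly when $s\ge d^2/(d^2-1)$. For $d=1$ this means bounded densities and a bounded envelope, where Theorem 2(b) gives the exponent $3$.

Shah and Xie allow arbitrary exploration policies. The next example, proved in Appendix E, shows that some restriction like that of Assumption 2 is needed.

**Proposition 1.** *Consider two actions, independent uniform states and independent Bernoulli$(1/2)$ rewards. For every $h\le h_0$ and every $h$-separated net, there is a history-dependent policy with expected covering time $O(h^{-d}\ell)$ under which $\liminf_{T\to\infty}\|Q^T_h-Q^*\|_\infty\ge1/8$ almost surely.*

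**Removing the bias:** Suppose that (1) is replaced by its first term. That term is observed at a stopping time, so its noise is centered under any policy. The argument of Appendix C.3 then applies with $b=0$ and gives the exponent $d+2$ on $\mathcal M_1$. Averaging in the remaining samples is what costs NNQL a factor $1/\varepsilon$.

## 5 Conclusions

The exponent $d+3$ stated by Shah and Xie is the true exponent of NNQL, although attaining it requires a different bandwidth and a different proof. The gap to the minimax exponent comes from averaging a random number of Bellman targets, and no reweighting of the iterations closes it. We have not matched the logarithmic factors or tracked the dependence on $1/(1-\gamma)$.

## Appendix A. Related works

The closest work is that of Zhao and Lai [2]. They reach the exponent $d+2$ with algorithms that retain past samples, and they attribute the weaker bound for NNQL to its clearing the data after each iteration. We know of no earlier lower bound specific to NNQL. For tabular Q-learning, Li et al. [4] prove an algorithm-specific lower bound, in which the loss concerns the horizon rather than the accuracy. Covering-time analyses of Q-learning go back to [5, 6].

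The bias of an average with a random number of terms is classical. It arises under optional stopping [8], in adaptive experiments [9, 10], and in every-visit Monte Carlo estimation [7]. Our first-visit remark follows [7], and Proposition 1 is an instance of optional stopping. The sign argument in Lemma 2 is the monotonicity argument of [9, 10]. Our contribution is the sharp size of this bias under Lipschitz dynamics, and the resulting sample complexity.

Appendix C uses the splitting construction of [11, 12]. Its final stochastic approximation step follows [1, 3].

## Appendix B. Proof of the Main Result: Theorem 1

The proof has four steps.

**Step 1.** We build an MDP with one small attracting set for each bandwidth.

**Step 2.** We show that a rarely visited region decides when iterations end, which decouples them.

**Step 3.** We bound the bias of one iteration from below.

**Step 4.** We show that weights with small $\ell_2$ norm leave this bias visible, while weights with large $\ell_2$ norm produce too much noise.

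### B.1 The MDP

Write $x^{(1)}$ for the first coordinate of $x$, and put
$$H=\{x^{(1)}\le\tfrac15\},\qquad S=\{x^{(1)}\ge\tfrac45\},\qquad f(x)=\min\{1,\,5(x^{(1)}-\tfrac15)_+\}.$$
Let $\nu$ be the probability density equal to $\eta$ on $S$ and to $(5-\eta)/4$ elsewhere. The constant $\eta\in(0,1)$ is chosen in Lemma 1. Write $\mathsf u_D$ for the uniform density on a set $D$, and $V_D$ for the average of a function $V$ over $D$.

For each bandwidth $h\le h_0$ in the family, set
$$\omega=h^{d(1-1/s)},\qquad\rho=h^{d/(s(d+1))},\qquad z^\pm=(\tfrac12\pm\tfrac1\ell,\tfrac12,\dots,\tfrac12).$$
Then $\omega\rho^{d+1}=h^d$ and $\omega\rho=h^{\kappa_s}$. Define
$$g_h(x)=\ell^{-2}\omega\,\min\big\{\rho,\ \big(2\rho-\operatorname{dist}(x,\{z^+,z^-\})\big)_+\big\}.$$
Within distance $\rho$ of $z^\pm$, this function equals its maximum $\theta=h^{\kappa_s}/\ell^2$.

Choose $h_0$ so small that $4h\le\rho\le\ell^{-2}/10$ and $\ell\ge40$. The centers belonging to any smaller bandwidth are at distance at least $\ell^{-2}/2$ from $z^\pm$. Hence the functions $g_h$ have disjoint supports, all inside $\{0.45\le x^{(1)}\le0.55\}$, where $f=1$. Their sum $g$ is at most $1/2$.

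At most $C$ balls of the net meet $B(z^+,h)$, so they cut it into at most $2^C$ parts. Let $D_h$ be a part of volume at least $ch^d$. Each ball of this net either contains $D_h$ or misses it.

For every action, let the reward be Bernoulli$(f(x)/2)$, independent of the transition, and let
$$p(\cdot|x,a)=\sum_hg_h(x)\,\mathsf u_{D_h}+\big(f(x)-g(x)\big)\mathsf u_H+\big(1-f(x)\big)\nu .\tag{2}$$

*Membership in $\mathcal M_s$.* The mean reward is $5/2$-Lipschitz. The function
$$W=\sum_h\ell^{-2}\omega\,(\mathsf u_{D_h}+\mathsf u_H)+5(\mathsf u_H+\nu)$$
is a Lipschitz envelope for $p$, and it also dominates $p$. Since $\|\mathsf u_{D_h}\|_s\le C/\omega$ and $\sum_h\ell^{-2}\le C$, the norm $\|W\|_s$ is bounded in terms of $d$. From any state the chain enters $H$ with probability at least $1/5$, and from $H$ its next density is $\nu\ge\eta$. So condition 1 of Definition 1 holds for $m\ge2$ with $\varphi=\eta/5$.

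From now on, fix one net and one action $a$, and write $D=D_h$. Choose the following *test points*:

- a point $x_0\in D$;
- the point $x_1=z^-$;
- points $y_1,\dots,y_{n'}$ in $\{0.6\le x^{(1)}\le0.7\}$, pairwise more than $4h$ apart, with $n'\asymp h^{-d}$.

A *test ball* is a ball of the net containing a test point. On every test ball, $f=1$ and $g=g_h$ is constant. The constant is $\theta$ for $x_0$ and $x_1$, and $0$ for the $y_u$.

Put $\Lambda^*=V^*_D-V^*_H$. On the test balls, the Bellman equation reads
$$Q^*(x,a)=V^*(x)=\tfrac12+\gamma V^*_H+\gamma\Lambda^*g(x).\tag{3}$$
Mean rewards vanish on $H$ and never exceed $1/2$, so $V_H^*\le\gamma\beta/2$. Averaging (3) over $D$ gives
$$(1-\gamma\theta)\Lambda^*=\tfrac12-(1-\gamma)V^*_H\ge\tfrac{1-\gamma}2 .\tag{4}$$

### B.2 Decoupling the Iterations

Call a state *trapped*, a *relay* or *fresh* according to whether it is drawn from the first, second or third term of (2). The fresh states, with their actions, form an i.i.d. sequence. Between two fresh states there is at most one run of trapped states, followed by at most one relay.

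Call a ball *slow* if it meets $S$, and call a pair slow if its ball is slow. Only fresh states enter slow balls. An *ideal iteration* ends as soon as all slow pairs have been visited during it. Let $J$ be its number of fresh states.

The last state of an ideal iteration has $f=1$ and $g=0$, so the following state is a relay. Thus every ideal iteration, including the first, begins in $H$ and then draws a fresh state.

**Lemma 1.** *There are constants $C_1$ and $\eta$, depending only on $d$ and $|\mathcal A|$, for which the following holds with $t_0=\lceil C_1h^{-d}\ell\rceil$. An ideal iteration has $\mathbb EJ\le Ch^{-d}\ell$, and with probability at least $1-h^{d+6}$:*

1. *the first $t_0$ fresh states visit every pair that is not slow;*
2. *$J>t_0$;*
3. *each set $B(y_u,2h)$ is visited at most $C\ell$ times.*

*Proof.* A fresh state visits a given non-slow pair with probability at least $ch^d$, where $c$ does not depend on $\eta$. For large $C_1$, a union bound shows that item 1 fails with probability at most $h^{d+7}$.

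The set $S$ contains at least $ch^{-d}$ disjoint balls of the net. Each is missed by the first $t_0$ fresh states with probability at least $(1-C\eta h^d)^{t_0}$. This is at least $h^{1/2}$ once $\eta$ is small. For i.i.d. points and disjoint sets, the probability that all sets are hit is at most the product of their hitting probabilities [13]. So item 2 fails with probability at most $\exp(-ch^{-1/2})$.

With $\eta$ now fixed, $\Pr(J>t)\le n|\mathcal A|\exp(-ch^dt)$. This bounds $\mathbb EJ$, and gives $J\le Ch^{-d}\ell$ except with probability $h^{d+7}$. Only fresh states enter $B(y_u,2h)$, each with probability at most $Ch^d$. Chernoff's inequality and a union bound over $u$ give item 3. ∎

With probability at least $1-h^2$, items 1–3 hold in all of the first $\lfloor h^{-(d+4)}\rfloor$ ideal iterations. These then coincide with the actual iterations. It therefore suffices to analyze the scheme on ideal iterations, setting $V^j=0$ after any disagreement.

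For a test ball $B_i$, let $N$ be the number of visits to $(B_i,a)$ in an ideal iteration. Let $\hat g_i$ be the fraction of these visits that are followed by a trapped state. If $N=0$, put $\hat g_i=g(c_i)$ and define the average (1) to be the right side of (5) below.

Let $\mathcal C$ record the whole path except the rewards and the positions of trapped and relay states within their sets. These positions do not affect the dynamics. Given $\mathcal C$, they are independent and uniform, and the rewards in test balls are independent fair coins. The ideal iteration boundaries, $N$ and $\hat g_i$ are functions of $\mathcal C$.

Let $\mathcal F_j$ be the history through the first state of ideal iteration $j$. On test balls,
$$\mathbb E\big[\widehat G^jV^j(c_i,a)\mid\mathcal F_j,\mathcal C\big]=\tfrac12+\gamma V^j_H+\gamma\,\hat g_i\,(V^j_D-V^j_H).\tag{5}$$
The part of $\mathcal C$ in iteration $j$ is independent of $\mathcal F_j$, and its law does not depend on $j$. So for each test point $x$ we may define a single number
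$$\bar g(x)=\sum_iK(x,c_i)\,\mathbb E\hat g_i .$$

### B.3 The Bias of One Iteration

**Lemma 2.** *We have $\bar g(y_u)=0$, $\bar g(x_1)=\theta$, and $0\le\bar g(x_0)\le\theta(1-c/\ell)$.*

*Proof.* The first claim is immediate. All visits to a ball containing $x_1$ are fresh. Given the sequence of fresh states and actions, $N$ is therefore fixed, and each visit is followed by a trapped state with probability $\theta$. This proves the second claim.

Now let $x_0\in B_i$, so that $D\subset B_i$. Condition on the fresh states and their actions. Let $N_0$ be the number of fresh visits to $(B_i,a)$. None of them ends the iteration, since $B_i$ meets no slow ball.

Generate the trapped runs in $D$ using independent coins $\zeta_e$. There is one coin for each fresh state, with success probability given by $g_h$. There is also one coin, with success probability $\theta$, for each potential step of the run following that state. Draw the actions of these potential steps independently in advance. Then $N$ is nondecreasing in every coin.

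Let $I_e$ indicate that step $e$ takes place in the iteration and visits $(B_i,a)$. It does not depend on $\zeta_e$, and
$$\hat g_i-\theta=\sum_e I_e(\zeta_e-\theta)/N .$$
Write $N^{e,0}$ and $N^{e,1}$ for the count when $\zeta_e$ is set to $0$ and to $1$. Under our conditioning,
$$\mathbb E\Big[\frac{I_e(\zeta_e-\theta)}N\Big]=-\theta(1-\theta)\,\mathbb E\Big[I_e\Big(\frac1{N^{e,0}}-\frac1{N^{e,1}}\Big)\Big]\le0 .$$

Suppose that $e$ is one of the $N_0$ fresh visits. With probability $1/|\mathcal A|$, independently of $N^{e,0}$, the first step of its potential run uses action $a$. In that case $N^{e,1}\ge N^{e,0}+1$. Since $1\le N^{e,0}\le N$, the last expectation is at least $\mathbb E[N^{-2}]/(2|\mathcal A|)$. Summing over $e$ and removing the conditioning gives, with $0/0=0$,
$$\theta-\mathbb E\hat g_i\ge c\,\theta\,\mathbb E[N_0/N^2].$$

A trapped run has mean length at most $2$, and $\int g_h\,\nu\le C\omega\rho^{d+1}=Ch^d$. By Wald's identity,
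$$\mathbb EN\le\mathbb EJ\,\Big(\int_{B_i}\nu+2\int g_h\,\nu\Big)\le C\ell .$$
So $N\le C\ell$ with probability at least $3/4$. By item 2 of Lemma 1 and Chernoff's inequality, $N_0\ge c\ell$ with probability at least $3/4$. Hence $\mathbb E[N_0/N^2]\ge c/\ell$. Averaging with the weights $K(x_0,c_i)$ completes the proof. ∎

### B.4 Bias and Noise in the Output

Fix $1\le k\le h^{-(d+4)}$. Write
$$w_j=w_{k,j},\qquad\sigma^2=\sum_{j<k}w_j^2,\qquad\mathrm{err}=\|\widehat Q^k-Q^*\|_\infty .$$
Constants are chosen so that each of the five concentration bounds below fails with probability at most $h^{d+6}$.

**Bias.** Put $\Sigma=\sum_jw_j(\frac12+\gamma V^j_H)$ and $\Lambda=\sum_jw_j(V^j_D-V^j_H)$. By (5) and the Azuma–Hoeffding inequality for the filtration $(\mathcal F_j)$,
$$|\widehat Q^k(x,a)-\Sigma-\gamma\Lambda\bar g(x)|\le C\sigma\sqrt\ell\qquad\text{for }x\in\{x_0,x_1,y_1\}.$$
The scheme controls $\Sigma$ and $\Lambda$, so we eliminate both. Let $v=1-\bar g(x_0)/\theta$, which lies in $[c/\ell,1]$ by Lemma 2, and define
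$$\Phi(Q)=Q(x_0,a)-(1-v)\,Q(x_1,a)-v\,Q(y_1,a).$$
This functional vanishes on constants and on $\bar g$. Therefore $|\Phi(\widehat Q^k)|\le C\sigma\sqrt\ell$. By (3) and (4), $\Phi(Q^*)=\gamma\Lambda^*v\theta\ge c\theta/\ell$. It follows that
$$\theta/\ell\le C\big(\mathrm{err}+\sigma\sqrt\ell\big).\tag{6}$$

**Noise.** Condition on a value of $\mathcal C$ for which items 1–3 of Lemma 1 hold in the first $k$ iterations. Define vectors in $\mathbb R^{n'}$ by
$$X_j(u)=\Gamma\widehat G^jV^j(y_u,a)-\tfrac12-\gamma V^j_H,\qquad Z_j=\sum_{j'<j}w_{j'}X_{j'} .$$
Then $\widehat Q^k(y_u,a)=\Sigma+Z_k(u)$.

Given $\mathcal F_j$, the coordinates of $X_j$ are centered and bounded by $C$. They are independent because they use disjoint sets of visits. Each is a convex combination of at most $C\ell$ independent variables of variance at least $1/4$, so its variance is at least $c/\ell$. Expand
$$\|Z_k\|_2^2=\sum_jw_j^2\|X_j\|_2^2+2\sum_j\sum_uw_jZ_j(u)X_j(u).$$
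We use four bounds.

- By Hoeffding's inequality, $\|X_j\|_2^2\ge cn'/\ell$ for all $j<k$.
- By Azuma–Hoeffding, $|Z_j(u)|\le C\sigma\sqrt\ell$ for all $j$ and $u$.
- Truncate each $Z_j(u)$ at that level. The double sum, ordered lexicographically in $(j,u)$, is then a martingale with increments bounded by $C|w_j|\sigma\sqrt\ell$. Its absolute value is therefore at most $C\sigma^2\ell\sqrt{n'}$.
- By the same ordering, $|\sum_uZ_k(u)|\le C\sigma\sqrt{n'\ell}$.

The empirical variance of the numbers $Z_k(u)$ is thus at least
$$\sigma^2\Big(\frac c\ell-\frac{C\ell}{\sqrt{n'}}-\frac{C\ell}{n'}\Big)\ge\frac{c\,\sigma^2}{2\ell}.$$
By (3), $Q^*$ takes the same value at all the $y_u$. Hence
$$\mathrm{err}\ge c\,\sigma/\sqrt\ell .\tag{7}$$

**Conclusion.** Substituting (7) into (6) gives $\mathrm{err}\ge c\theta/\ell^2=c\,h^{\kappa_s}/\ell^4$.

Also $|\widehat Q^k(y_1,a)|\le C\sigma\sqrt k$, while $Q^*(y_1,a)\ge1/2$. So either $\mathrm{err}\ge1/4$ or $\sigma\ge c/\sqrt k$. In view of (7), both cases give $\mathrm{err}\ge c/\sqrt{k\ell}$.

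A union bound over $k$ leaves a total failure probability of at most $6h^2\le h$. ∎

## Appendix C. Proof of Theorem 2

The NNQL iterates lie in $[0,\beta]$ by induction. Fix an iteration and condition on the history at its start, so that its policy and its function $V$ are fixed. For the analysis, continue the path forever under this policy.

Fix a pair $(B_i,a)$. Let $\mathcal T$ be the set of its visit times in the iteration, and let $N=|\mathcal T|$. Define
$$\xi_t=R_t+\gamma V(Y_{t+1})-\mathbb E[R_t+\gamma V(Y_{t+1})\mid Y_t,a_t],\qquad\bar\xi=\frac1N\sum_{t\in\mathcal T}\xi_t .$$
We have $|\xi_t|\le\beta$. The main task is to bound $|\mathbb E\bar\xi|$.

### C.1 Inserting an Excursion

Let $h\le\rho\le1/(2M)$. For every $x\in B(c_i,\rho)$,
$$p(y|x,a)\ge\underline p(y):=\big(p(y|c_i,a)-\rho W(y)\big)_+,\qquad\int\underline p\ge1-M\rho\ge\tfrac12 .$$
Let $\mu$ be the normalization of $\underline p$. Declare each visit to $B(c_i,\rho)\times\{a\}$ a *regeneration*, independently with probability $\int\underline p$. After a regeneration, draw the next state from $\mu$. After any other such visit, draw it from the normalized remainder. Rewards are drawn afterwards, given the transitions. This leaves the law of the observations unchanged.

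By Assumption 2 there are infinitely many regenerations. Cutting the state–action path after each one gives pieces $\mathbf e_0,\mathbf e_1,\dots$. The pieces $\mathbf e_1,\mathbf e_2,\dots$ are i.i.d., with a law that we call $\mathsf P_\mu$. Let $\mathsf P_x$ be the law of a piece whose first state is instead drawn from $p(\cdot|x,a)$.

Let $z^*$ be a pair whose first visit ends the iteration. For a piece $\mathbf e$, let $\#\mathbf e$ be its number of visits to $(B_i,a)$, and define
$$F_1(\mathbf e)=\mathbf 1\{\mathbf e\text{ visits }z^*\},\qquad F_2(\mathbf e)=\frac{\#\mathbf e}{N+\#\mathbf e}.$$
For a law $\mathsf P$ on pieces, $\mathsf PF$ denotes the integral of $F$ over $\mathbf e$, with the path held fixed.

**Lemma 3.** *If $\mathsf P$ is within total variation distance $\tau$ of $\mathsf P_x$ for every $x\in B_i$, then*
$$|\mathbb E\bar\xi|\le2\beta\,\mathbb E\big[(1+\log N)(\tau+\mathsf PF_1)+\mathsf PF_2\big].$$

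*Proof.* The event $t\in\mathcal T$ is determined by the path through $(Y_t,a_t)$. Condition on such a history, with $Y_t=x$, and write $\mathbb E_t$ for the conditional expectation. The future consists of a piece with law $\mathsf P_x$, followed by independent pieces with law $\mathsf P_\mu$.

Delete that first piece, recompute the end of the iteration, and call the resulting count $N^-$. It is conditionally independent of $\xi_t$, so
$$|\mathbb E_t[\xi_t/N]|\le\beta\,\mathbb E_t|1/N-1/N^-| .$$
The shortened path has the law of the original path conditioned on a regeneration at $t$. That event has conditional probability at least $1/2$. Hence the right side is at most
$$2\beta\,\mathbb E_t|1/N^{+t}-1/N|,$$
where $N^{+t}$ is the count after an independent piece $\mathbf e\sim\mathsf P_x$ is inserted into the original path after time $t$.

If $t$ is the $u$-th element of $\mathcal T$, then both $N$ and $N^{+t}$ are at least $u$. So $|1/N^{+t}-1/N|\le1/u$, and replacing $\mathsf P_x$ by $\mathsf P$ costs at most $\tau/u$. We also use the bound $1/u$ when $\mathbf e$ visits $z^*$. These bounds sum over $u\le N$ to give the factor $1+\log N$.

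If $\mathbf e$ avoids $z^*$, the iteration still ends at the same step of the original path. Then $N\le N^{+t}\le N+\#\mathbf e$, and the $N$ differences sum to at most $F_2(\mathbf e)$. ∎

**Lemma 4.** $\ \mathbb E\big[(1+\log N)\,\mathsf P_\mu F_1+\mathsf P_\mu F_2\big]\le C(h/\rho)^d\log^2L$.

*Proof.* The set $B(c_i,\rho)$ contains at least $c(\rho/h)^d$ balls of the net, and a state lies in at most $5^d$ of them. So the iteration always visits $B(c_i,\rho)\times\{a\}$ at least $c(\rho/h)^d$ times.

By Chernoff's inequality for the regeneration coins, there is a positive integer $J_0\asymp(\rho/h)^d$ such that, except with probability $Ce^{-cJ_0}$, the pieces $\mathbf e_1,\dots,\mathbf e_{J_0}$ all end before the last step of the iteration. Call this event $\mathcal E$.

On $\mathcal E$ we have $N\ge\#\mathbf e_1+\dots+\#\mathbf e_{J_0}$. By symmetry among $J_0+1$ i.i.d. pieces,
$$\mathbb E\,\mathsf P_\mu F_2\le\Pr(\mathcal E^c)+\frac1{J_0+1}\le\frac C{J_0}.$$

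On $\mathcal E$, none of these $J_0$ pieces visits $z^*$. A union bound over pairs gives, for every $v>0$,
$$\Pr(\mathcal E,\ \mathsf P_\mu F_1>v)\le n|\mathcal A|e^{-vJ_0}.$$
Since $n|\mathcal A|\le5^dL$, integration gives $\mathbb E(\mathsf P_\mu F_1)^2\le C\log^2L/J_0^2$.

Finally, $(1+\log x)^2$ is concave on $[1,\infty)$ and $\mathbb EN\le L$. Hence $\mathbb E(1+\log N)^2\le C\log^2L$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### C.2 Bounding the Bias

**Part (a).** Take $\rho=h^{d/(d+1)}$ and $\mathsf P=\mathsf P_\mu$. For $x\in B_i$, the total variation distance between $p(\cdot|x,a)$ and $\mu$ is at most $M\rho$, so we may take $\tau=M\rho$. Lemmas 3 and 4 give
$$|\mathbb E\bar\xi|\le C\big(\rho+(h/\rho)^d\big)\log^2L\le C\,h^{d/(d+1)}\log^2L.\tag{8}$$

**Part (b).** Take $\rho=1/(2M)$, $\mathsf P=\mathsf P_{c_i}$ and $\tau=Mh$. Put $\omega=h^{d(1-1/s)}$. Hold the path fixed and let $F$ be $F_1$ or $F_2$. In both cases $F$ takes values in $[0,1]$, cannot decrease when a piece is extended, and vanishes unless the piece enters a certain ball $B'$ of the net.

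By Hölder's inequality, $W$ and all the transition densities have integral at most $C\omega$ over $B'$. By condition 1 of Definition 1, a regeneration occurs within any $m+1$ steps with probability at least $c$. So a piece started at any state $y$ has expected length at most $C$, and it enters $B'$ with probability at most $\mathbf 1_{B'}(y)+C\omega$. Therefore
$$|\mathsf P_xF-\mathsf P_{x'}F|\le|x-x'|\int W\,(\mathbf 1_{B'}+C\omega)\le C\omega\,|x-x'|.\tag{9}$$

Next, start an independent chain from $\mu$. On $\mathcal X\times\{a\}$, the law of $(Y_m,a_m)$ dominates $(\varphi/|\mathcal A|)\lambda$. Given $(Y_m,a_m)=(x,a)$, the path from time $m+1$ to the next regeneration has law $\mathsf P_x$. It lies inside one of the first $m+2$ pieces, so
$$\frac{\varphi}{|\mathcal A|}\int_{\mathcal X}\mathsf P_xF\,dx\le(m+2)\,\mathsf P_\mu F.\tag{10}$$

Average (9), with $x'=c_i$, over $x\in B(c_i,\rho')$, where $\rho'=h^{d/(s(d+1))}$. Together with (10), this gives
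$$\mathsf P_{c_i}F\le C\omega\rho'+C(\rho')^{-d}\,\mathsf P_\mu F .$$
Since $\omega\rho'=(h/\rho')^d=h^{\kappa_s}$, Lemmas 3 and 4 yield
$$|\mathbb E\bar\xi|\le C\,(h+h^{\kappa_s})\log^2L.\tag{11}$$

### C.3 Stochastic Approximation

Let $b$ be the bound in (8) or (11), and let $q^*$ be the restriction of $Q^*$ to the net. Since $Q^*$ is Lipschitz,
$$\|V^k-V^*\|_\infty\le\|\Gamma q^k-Q^*\|_\infty\le\|q^k-q^*\|_\infty+Ch.\tag{12}$$
Let $\chi^k$ be the table of the variables $\bar\xi$ in iteration $k$, each centered given the past. The Bellman equation and (12) give
$$\widehat G^kV^k-q^*=\chi^k+\Delta^k,\qquad\|\Delta^k\|_\infty\le\gamma\|q^k-q^*\|_\infty+Ch+b .$$

Set $U^0=0$ and $U^{k+1}=(1-\alpha_k)U^k+\alpha_k\chi^k$. The weight of $\chi^j$ in $U^k$ is
$$\frac\beta{\beta+j}\prod_{j<j'<k}\frac{j'}{j'+\beta}\le\frac\beta k.\tag{13}$$
Put $\iota=\log(LT/\delta)$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta/2$ we have $\|U^k\|_\infty\le C\sqrt{\iota/k}$ for all $1\le k\le T$.

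Let $E_k=\|q^k-q^*-U^k\|_\infty$. Because $(1-\gamma)\alpha_k=1/(\beta+k)$,
$$(\beta+k)E_{k+1}\le(\beta+k-1)E_k+\beta\big(\|U^k\|_\infty+Ch+b\big).$$
Summing this inequality and using (12) gives
$$\|\Gamma q^k-Q^*\|_\infty\le C\big(h+b+\sqrt{\iota/k}\big).$$

By Markov's inequality, each block of $\lceil2L\rceil$ steps contains the end of an iteration with conditional probability at least $1/2$. If $T\ge CL\log(2/\delta)$, then at least $cT/L$ iterations are completed with probability at least $1-\delta/2$, and the theorem follows. For smaller $T$ it holds because the error never exceeds $\beta$. ∎

## Appendix D. Proof of Corollary 1

Note that $e_s=2+d/\min\{1,\kappa_s\}\le d+3$.

**Upper bound.** Choose $h$ with $h^{\min\{1,\kappa_s\}}=\varepsilon/\log^3(1/\varepsilon)$. Theorem 2(b) gives error at most $\varepsilon$ after $\widetilde O(h^{-d}\varepsilon^{-2})=\widetilde O(\varepsilon^{-e_s})$ steps.

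**Lower bound.** Suppose that a net, kernel and scheme succeed after $T$ steps. We first show that $h\le C\varepsilon$, using the classical argument for Kolmogorov widths.

The functions $\Gamma q(\cdot,a)$ form a linear space of dimension at most $n$ that contains the constants. Choose points $v_1,\dots,v_{n+1}$ at mutual distance at least $2\tau$, where $\tau=ch\le1/2$. There is a nonzero vector $(\psi_u)$ with $\sum_u\psi_u\Gamma q(v_u,a)=0$ for all $q$.

Take uniform transitions and a $1$-Lipschitz reward with values in $[0,1]$, the same for all actions, such that $r(v_u)=\frac12+\tau\operatorname{sign}\psi_u$. This MDP lies in $\mathcal M_s$, and $Q^*-r$ is constant. Therefore, for every $q$,
$$\sum_u\psi_u\,(Q^*-\Gamma q)(v_u,a)=\tau\sum_u|\psi_u| .$$
Every possible output thus has error at least $\tau$, so $h\le C\varepsilon$.

We may assume that $T\le\varepsilon^{-(d+3)}$, which gives $T\le h^{-(d+4)}$ for small $\varepsilon$. Apply Theorem 1 to this one net. With positive probability, its conclusion holds and the scheme succeeds. On that event the number $k$ of completed iterations is positive, because $\widehat Q^0=0$ while $\|Q^*\|_\infty\ge1/2$.

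Each iteration lasts at least $n/5^d$ steps, so $T\ge ckh^{-d}$. In particular, $\ell\le C\log(1/\varepsilon)$. Theorem 1 gives $k\ge c/(\varepsilon^2\ell)$ and $h^{\kappa_s}\le C\varepsilon\ell^4$. Consequently,
$$T\ge\frac{c}{\varepsilon^2\ell}\max\big\{\varepsilon^{-d},\,(\varepsilon\ell^4)^{-d/\kappa_s}\big\}\ge\frac{c\,\varepsilon^{-e_s}}{\log^{4d+5}(1/\varepsilon)}.\qquad∎$$

## Appendix E. Proof of Proposition 1

Choose two centers $c_1,c_2$ at distance more than $10h$ from each other and from the boundary. Outside $B_1\cup B_2$, act uniformly at random. In each iteration, use the following rules inside these balls.

- In $B_1$, play action 1 at the first visit. Play it again at the second visit if the first reward was $0$. Play action 2 at all other visits.
- In $B_2$, do the same, but repeat action 1 if the first reward was $1$.

Because the net is $h$-separated, every other ball has volume at least $ch^d$ outside $B_1\cup B_2$. Three visits to $B_1$ or $B_2$ in one iteration cover both actions there. So the expected covering time is $O(h^{-d}\ell)$ from any history.

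An iteration cannot end before action 2 has been played in both balls. The average reward of $(B_1,1)$ therefore has mean $\frac12\cdot1+\frac12\cdot\frac14=\frac58$. By symmetry, that of $(B_2,1)$ has mean $\frac38$.

In both averages, the weights depend only on the first reward, which is independent of the states. So both continuation terms have conditional mean $\gamma\int V^j$. It follows that
$$\widehat G^jV^j(c_1,1)-\widehat G^jV^j(c_2,1)-\tfrac14$$
is a bounded martingale difference sequence.

The weights in (13) sum to one, since $\alpha_0=1$. By Azuma–Hoeffding and the Borel–Cantelli lemma, $q^k(c_1,1)-q^k(c_2,1)\to1/4$ almost surely. Separation of the net gives $\Gamma q(c_i,a)=q(c_i,a)$, and $Q^*\equiv\beta/2$ is constant. The limit inferior of the error is therefore at least $1/8$. ∎
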